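# Barriers to Testing Multi-Class Calibration in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Jambulapati, Tian, and Yang showed that the calibration of binary predictions can be measured without general-purpose linear programming. On $n$ samples, they compute the smooth calibration error exactly in time $O(n\log^2 n)$, and the lower distance to calibration (LDTC) to error $\varepsilon$ in time $O(n\log(n)/\varepsilon^2)$. We prove two barriers to obtaining such guarantees for the LDTC with more classes.

First, with many classes, the factor $1/\varepsilon^2$ moves into the exponent. Time $n^{O(1/\varepsilon^2)}$ suffices, even for a $(1+\varepsilon)$-factor approximation. For every $\gamma>0$, time $n^{O(1/\varepsilon^{2-\gamma})}$ is impossible unless 3SAT on $N$ clauses can be solved in time $2^{N^{1-\Omega(1)}}$. The same exponent governs tolerant testing of distributions with bounded support, although the number of samples needed is only linear in the support size.

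Second, with just three classes, computing the LDTC to high accuracy is as hard as general sparse linear programming and as 3SUM, under nearly-linear time reductions.

## 1 Introduction

A classifier with $k$ classes reports a vector $v$ in the probability simplex $\Delta^k$, after which a label $y\in[k]$ is observed. The pair $(v,y)$ is *calibrated* if $\Pr[y=i\mid v]=v_i$ for every $i$. Trained classifiers rarely satisfy this exactly, so one wants to know how far their predictions must move to satisfy it. The following measure was introduced for two classes by [BGHN23] and extended to $k$ classes by [GHR24].

**Definition 1 (Lower distance to calibration).** For a distribution $\mathcal D$ over $\Delta^k\times[k]$, let
$$\underline{\mathsf{dCE}}(\mathcal D):=\inf \mathbb E\,\|u-v\|_1,$$
where the infimum is over joint distributions of $(u,v,y)$ such that $(v,y)\sim\mathcal D$ and $(u,y)$ is calibrated.

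For $k=2$, Hu, Jambulapati, Tian, and Yang [HJTY24] take this quantity (up to a factor $2$ in normalization) as the ground truth for property testing. They give two algorithms. The first uses minimum-cost flow structure to compute a constant-factor proxy exactly in nearly-linear time. The second approximates the LDTC itself to error $\varepsilon$ in time $O(n\log(n)/\varepsilon^2)$, which permits tolerant testing with arbitrarily close thresholds. They observe that the LDTC program appears to lack flow structure, and they name $k>2$ as a future direction.

One obstacle for large $k$ is known: testing an arbitrary distribution takes exponentially many samples in $k$ [GHR24]. This obstacle disappears when the dataset is given explicitly, or when the predictor has few distinct outputs. We ask whether fast algorithms exist in those settings.

### 1.1 Our results

**Definition 2 (Tolerant testing).** An $(\varepsilon_1,\varepsilon_2)$-*tester for support size $s$* receives independent samples from a distribution $\mathcal D$ supported on at most $s$ points of $\Delta^k\times[k]$. With probability at least $2/3$, it accepts if $\underline{\mathsf{dCE}}(\mathcal D)\le\varepsilon_2$ and rejects if $\underline{\mathsf{dCE}}(\mathcal D)\ge\varepsilon_1$.

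Our first result determines how the running time depends on the ratio of the thresholds. Its lower bound uses the Satisfiability Hypothesis (SH) of [SH90], taken for randomized algorithms: for no $\gamma>0$ can 3SAT on $N$ clauses be decided in time $O(2^{N^{1-\gamma}})$. We do not use the Exponential Time Hypothesis; see [MIT26] for its refutation and for SH as a replacement.

**Theorem 1 (Informal, see Theorems 3 and 4, Corollary 1).** *Fix $\varepsilon_0\in(0,\frac12]$. There is a $((1+\delta)\varepsilon_0,\varepsilon_0)$-tester using $O(s/\delta^2)$ samples and time $s^{O(1/\delta^2)}\mathrm{poly}(k)$. Under SH, for every $\gamma>0$, no such tester runs in time*
$$2^{\mathrm{poly}(1/\delta)}\cdot (sk)^{O(1/\delta^{2-\gamma})}.$$
*The same time bounds hold for approximating the LDTC of $s$ given points to error $\delta$.*

The hard instances have only $k=O(\delta^{-2}\log s)$ classes. They require only accuracy $\delta=\Omega((\log s)^{-\zeta})$, where $\zeta>0$ is an arbitrarily small constant. We do not claim a lower bound for each fixed $\delta$ separately.

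Our second result shows that high accuracy is difficult as soon as there is a third class.

**Theorem 2 (Informal, see Theorem 5).** *Suppose the LDTC of $n$ three-class samples can be computed to inverse-polynomial error in time $\widetilde O(n^a)$. Then feasibility of polynomially bounded linear programs with $N$ nonzeros can be decided to inverse-polynomial accuracy in time $\widetilde O(N^a)$. Also, 3SUM on $N$ polynomially bounded integers can be solved in time $\widetilde O(N^a)$.*

This reduction is unconditional. In particular, a nearly-linear reduction from the three-class LDTC to minimum-cost flow would give one for all such linear programs. The accuracy here is finer than the sampling error, so Theorem 2 limits solvers and does not rule out fast three-class testers.

### 1.2 Our techniques

Computing the LDTC amounts to splitting the data into fractional clusters, each of which moves to its own label distribution. For Theorem 1, we build a dataset in which a good cluster chooses one sign vector from each of $r$ lists. Its cost decreases with the $\ell_1$ norm of their average. We divide a gap-3SAT instance of size $N$ among the lists, so that each list has $2^{O(N/r)}$ entries. The average has coordinates of order $r^{-1/2}$, and satisfiability changes its norm by a constant factor. This gives $r\approx\delta^{-2}$.

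The main difficulty is that one good cluster uses a negligible fraction of the data. We need good clusters that cover every list uniformly, without knowing a satisfying assignment. We obtain them by secret-sharing the assignment so that each list sees a uniformly random view.

For Theorem 2, we place the predictions cyclically on the three sides of the simplex. An exact cancellation reduces the LDTC to deciding whether three given distributions can be coupled to have sum zero. We then encode an arbitrary linear program in this coupling problem with logarithmic overhead.

### 1.3 Related work

**Calibration.** Besides their sample lower bound, [GHR24] prove hardness for auditing decision calibration and projected smooth calibration, which are different measures. Qiao [Qia26] proves NP-hardness and gives an approximation scheme for the binary *true* distance to calibration. That hardness comes from indivisible points, whereas the LDTC allows splitting. Statistical barriers for the upper distance appear in [GSTT26]. We know of no earlier computational lower bound for the LDTC of an explicit dataset, and no earlier approximation scheme for unbounded $k$.

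**Transport and encodings.** The closest precursor of Theorem 1 is the NP-hardness of Wasserstein barycenters [AB22], which also chooses correlated vectors from several lists. Its reduction loses a polynomial factor in accuracy; our uniform covering avoids this loss. The random-permutation check that we use comes from zero-knowledge proofs and private simultaneous messages [GMW91, FKN94]. Our algorithm uses the classical fact that a small sample approximates a mean in Hilbert space, as in [IKI94].

**Linear programming.** Theorem 2 follows the model of the nearly-linear reductions to two-commodity flow [DKZ22] and to packing programs [KWZ20]. Lemma 7 is a variant of their normal forms, included for completeness. Encoding matchings by sums goes back to [GJ79], and the zero-sum coupling problem is known as joint mixability [WW16].

## 2 Preliminaries

We write $e_i$ for a standard basis vector and $d_{\rm TV}$ for total variation distance. The notation $\widetilde O$ hides polylogarithmic factors. A *dataset* is a list $(v_j,y_j)_{j\in[n]}$, identified with its uniform distribution. Lists may have repeated entries. Predictions are rational, and our upper bounds suppress polynomial factors in their bit length.

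A *cluster* is a vector $p\in\Delta^n$. Its center and cost are
$$u(p):=\sum_j p_je_{y_j},\qquad \mathrm{cost}(p):=\sum_jp_j\|u(p)-v_j\|_1 .$$

**Lemma 1.** *If $\mathcal D$ puts weight $w_j$ on $(v_j,y_j)$, then $\underline{\mathsf{dCE}}(\mathcal D)$ is the infimum of $\mathbb E\,\mathrm{cost}(P)$ over random clusters $P$ with $\mathbb EP=w$.*

*Proof.* Given $(u,v,y)$ as in Definition 1, draw an index $J$ from $w$ conditioned on $(v_J,y_J)=(v,y)$. Let $P$ be the law of $J$ given $u$. Calibration says $u(P)=u$, so the costs agree. Conversely, given $P$, draw $J\sim P$. Then $(u(P),v_J,y_J)$ is feasible in Definition 1, with the same cost. ∎

**Lemma 2.** *For finitely supported $\mathcal D,\mathcal D'$, we have $|\underline{\mathsf{dCE}}(\mathcal D)-\underline{\mathsf{dCE}}(\mathcal D')|\le6\,d_{\rm TV}(\mathcal D,\mathcal D')$.*

*Proof.* Let $\tau:=d_{\rm TV}(\mathcal D,\mathcal D')$, and let $\Pi$ be feasible for $\mathcal D$. Keep the conditional law of $u$ given $(v,y)$, choosing it arbitrarily where undefined, and change the marginal to $\mathcal D'$. The resulting $\Pi'$ is at distance $\tau$ from $\Pi$, so $\mathbb E\|u-v\|_1$ grows by at most $2\tau$.

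Under $\Pi'$, the prediction $u':=\mathbb E[e_y\mid u]$ is calibrated. Moreover, $\mathbb E\|u'-u\|_1=\mathbb E\langle z(u),e_y-u\rangle$ for a sign vector $z(u)$. This integrand lies in $[-2,2]$ and has mean zero under $\Pi$, so its mean under $\Pi'$ is at most $4\tau$. The triangle inequality and symmetry finish the proof. ∎

We use the quasilinear PCP theorem with the standard bounded-occurrence reduction.

**Proposition 1 ([BS08, Din07, PY91]).** *There are constants $\rho,B>0$ and a polynomial-time map from 3CNF formulas with $N_0$ clauses to formulas with $N=\widetilde O(N_0)$ clauses, with the following properties. Each output clause has three distinct variables, and each variable occurs in at most $B$ clauses. Satisfiable inputs give satisfiable outputs. For unsatisfiable inputs, every assignment violates at least $\rho N$ output clauses.*

## 3 Many classes

In this section we prove Theorem 1. Section 3.1 builds a dataset from lists of sign vectors, and Section 3.2 builds the lists from a formula. We combine them in Section 3.3 and give the algorithm in Section 3.4.

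### 3.1 Calibration encodes correlation

Let $\Sigma_1,\dots,\Sigma_r$ be lists of $Q$ vectors each in $\{\pm1\}^T$. For a tuple $\sigma=(\sigma_1,\dots,\sigma_r)$, define
$$F(\sigma):=\frac1{rT}\Big\|\sum_{i}\sigma_i\Big\|_1,\qquad F^*:=\max_{\sigma\in\Sigma_1\times\dots\times\Sigma_r}F(\sigma).$$

We use the classes $[r]\cup([T]\times\{\pm1\})\cup\{\bot,\star\}$. For $z\in\{\pm1\}^T$, let the prediction $v^z$ put mass $\frac4{5r}$ on each $i\in[r]$ and mass $\frac1{5T}$ on each $(t,z(t))$. The dataset has two kinds of points.

- *Main points:* for each $i$ and each entry $z$ of $\Sigma_i$, take $4T$ copies of $(v^z,i)$.
- *Fillers:* for each $(t,b)\in[T]\times\{\pm1\}$, take $rQ$ copies of $(e_\bot,(t,b))$.

There are $6TrQ$ points. The main points have total mass $\frac23$, and each filler label has mass $\frac1{6T}$. For $a\in(0,1]$, let $\mathcal D_a$ give weight $a$ to this dataset and weight $1-a$ to $(e_\star,\star)$.

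**Lemma 3.** *We have $\underline{\mathsf{dCE}}(\mathcal D_a)\ge a(\frac45-\frac2{15}F^*)$. If $\sigma$ is a random tuple with each $\sigma_i$ uniform on $\Sigma_i$, then $\underline{\mathsf{dCE}}(\mathcal D_a)\le a(\frac45-\frac2{15}\mathbb EF(\sigma))$.*

*Proof.* No point has label $\bot$, so a filler is at distance $2$ from every center. The fillers therefore always contribute $\frac23a$.

For the lower bound, fix a cluster with center $u$. With sums over $i\in[r]$, put
$$U:=\sum_iu_i,\qquad D:=\sum_i\Big|u_i-\frac4{5r}\Big|,\qquad E:=\sum_i\Big|u_i-\frac Ur\Big|.$$
We have $E\le2U$ and $E\le D+|U-\frac45|\le2D$. Also $U+D\ge\frac45$, so $\max(U,D)\ge\frac25$. Hence
$$UD\ge\tfrac25\min(U,D)\ge E/5.\tag{1}$$

Let $h(t)$ be the projection of $5T(u_{(t,1)}-u_{(t,-1)})$ onto $[-1,1]$. For every sign vector $z$,
$$\|u-v^z\|_1\ge D+\sum_t\Big|u_{(t,1)}-u_{(t,-1)}-\frac{z(t)}{5T}\Big|\ge D+\frac1{5T}\sum_t\big(1-h(t)z(t)\big).$$
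Let $\bar\sigma_i$ be the mean sign vector of the cluster's points with label $i$. If $u_i=0$, take any entry of $\Sigma_i$. Convexity gives $F(\bar\sigma)\le F^*$. By (1), the main points in the cluster cost at least
$$UD+\frac U5-\frac1{5T}\Big\|\sum_iu_i\bar\sigma_i\Big\|_1\ge UD+\frac U5-\frac{UF^*+E}5\ge\frac U5(1-F^*).$$
In Lemma 1 we have $\mathbb EU=\frac23a$. Adding the fillers gives the lower bound.

For the upper bound, let $z$ be the coordinatewise sign of $\sum_i\sigma_i$, with ties broken arbitrarily. Form a cluster with weight $\frac4{5r}$ on each $(v^{\sigma_i},i)$ and weight $\frac1{5T}$ on each filler label $(t,z(t))$. Spread these weights evenly over identical points. The center is $v^z$, and the main points cost $\frac4{25}(1-F(\sigma))$.

Use this random cluster with probability $\frac56a$. This uses all the mass of the main points, and at most the available mass $\frac a{6T}$ of each filler label. Put the remaining fillers in one cluster, and leave $(e_\star,\star)$ alone at cost zero. The total is $\frac23a+\frac2{15}a(1-\mathbb EF(\sigma))$. ∎

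### 3.2 Hiding a satisfying assignment

A *network* consists of nodes and wires, where each wire joins two distinct nodes. Each node has a list of *states*. A state makes a *claim* in $\{\pm1\}$ on every wire at its node. Once states are chosen, a wire *agrees* if its two claims are equal. We identify bits with signs.

**Lemma 4.** *There are constants $\chi,\rho'>0$ with the following property. Given an output formula of Proposition 1 and an integer $\chi\le m\le N$, we can build a network in time $2^{O(N/m)}\mathrm{poly}(N)$. It has $2m$ nodes, each with $Q=2^{\Theta(N/m)}$ states, and its wires form $L=O(N/m)$ perfect matchings. Moreover:*

1. *If the formula is satisfiable, there is a random choice of states in which all wires agree and each node's state is uniform on its list.*
2. *Otherwise, every choice of states makes at least a $\rho'$ fraction of the wires disagree.*

*Proof.* We first build a network on at most $9N$ small nodes, called *agents*. For a clause $C$, let $f_C\in\mathbb F_2^C$ be its unique falsifying assignment.

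- Each variable $x$ has agents $x^0,x^1$. A state of $x^b$ is a bit $s_x^b$.
- Each clause has agents $C^0,C^1$. A state of either is a pair $(s,\pi)$, where $s\in\mathbb F_2^C$ and $\pi$ is a permutation of $\mathbb F_2^C$.
- Each clause also has an agent $C^*$, whose states are the pairs $(g^0,g^1)$ of distinct elements of $\mathbb F_2^C$.

Each clause has 36 wires. Six compare the bits of $s$ at $C^b$ with the states of $x^b$, for $x\in C$ and $b\in\{0,1\}$. Twenty-four compare the tables of the two permutations. Three compare $\pi(s+f_C)$ at $C^0$ with $g^0$, and three compare $\pi(s)$ at $C^1$ with $g^1$.

If all 36 wires agree, then $s^0_C+f_C\ne s^1_C$, so the assignment $x\mapsto s^0_x+s^1_x$ satisfies $C$. In the unsatisfiable case, at least $\rho N$ wires therefore disagree.

Now suppose that $\alpha$ is a satisfying assignment. Draw independent uniform *seeds* $s_x^0$ and $\pi_C$, and set $s^1_x:=s^0_x+\alpha_x$. Give $C^b$ the state $(s^b_C,\pi_C)$, and give $C^*$ the state $(\pi_C(s_C^0+f_C),\pi_C(s_C^1))$. All wires agree, and each agent's state is uniform. For $C^*$, this holds because a random permutation sends two distinct elements to a uniform distinct pair.

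The state of $x^b$ uses only the seed $s_x^0$. The agents of $C$ use only $\pi_C$ and $(s^0_x)_{x\in C}$. Say that two agents *conflict* if they use a common seed. Agents with no conflicts among them have mutually independent states, and the two ends of any wire conflict. The conflict graph has bounded degree and does not depend on $\alpha$. Color it greedily with a constant number $\chi$ of colors.

Split each color class into as few groups as possible of size at most $\ell:=\lceil9N/m\rceil$. This gives at most $m+\chi\le2m$ groups. Add empty groups to reach $2m$. The groups are our nodes, and a state of a group is a choice of states for its agents. By independence, the random state above is uniform for each group. Every agent's number of states divides $8\cdot8!$, so repeating entries evenly makes all lists have length $Q=(8\cdot8!)^\ell$.

The wires form a loopless multigraph of degree $O(\ell)$ on the groups. Greedy edge coloring splits them into $L=O(\ell)$ matchings. Complete each to a perfect matching using new wires on which both ends always claim $+1$. There are $Lm=O(N)$ wires in all, which gives the second property. ∎

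To turn agreement into an $\ell_1$ norm, we use a standard random embedding. Let $\kappa:=\sqrt{2/\pi}$.

**Lemma 5.** *Fix $\theta>0$. For all large $m$, there is $H\in\{\pm1\}^{R\times m}$ with $R=\lceil16/\theta^2\rceil m$ such that*
$$\Big|\tfrac1R\|Hx\|_1-\kappa\|x\|_2\Big|\le\theta\sqrt m\quad\text{for all }x\in\{0,\pm1\}^m.$$

*Proof.* Choose $H$ uniformly. The mean absolute value of a sum of $j$ independent signs is $\kappa\sqrt j+o(\sqrt j)$. Thus, for large $m$, the mean of $\frac1R\|Hx\|_1$ is within $\frac\theta2\sqrt m$ of $\kappa\|x\|_2$ for every $x$.

Changing one entry of $H$ changes $\frac1R\|Hx\|_1$ by at most $2/R$. By McDiarmid's inequality, a further deviation of $\frac\theta2\sqrt m$ has probability at most $2e^{-\theta^2R/8}\le2e^{-2m}$. A union bound over the $3^m$ vectors completes the proof. ∎

Exhaustive search finds such a matrix in time $2^{O(m^2)}$.

### 3.3 Hardness of tolerant testing

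**Proposition 2.** *There are constants $c,m_0>0$ and explicit numbers $\lambda_m\in[\frac23,\frac45]$ with the following property. Given an output formula of Proposition 1 and $m_0\le m\le N^{1/3}$, we can build a dataset as in Section 3.1 in time $2^{O(N/m)}$. It has $n=2^{\Theta(N/m)}$ points and $k=O(N)$ classes. For every $a\in(0,1]$:*

- *if the formula is satisfiable, then $\underline{\mathsf{dCE}}(\mathcal D_a)\le a\lambda_m$;*
- *otherwise, $\underline{\mathsf{dCE}}(\mathcal D_a)\ge a(\lambda_m+c/\sqrt m)$.*

*Proof.* Take the network from Lemma 4, and take $H$ from Lemma 5 with $\theta:=\kappa\rho'/8$. Number the wires of each matching from $1$ to $m$. Put $r:=2m$ and $T:=LR=O(N)$.

Each state of node $i$ gives an entry of $\Sigma_i$, with coordinates indexed by $(\mu,h)\in[L]\times[R]$. If node $i$ lies on wire $j$ of matching $\mu$, this coordinate is $H_{hj}$ times the state's claim on that wire.

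Given a state for every node, let $x^\mu_j\in\{0,\pm1\}$ be the average of the two claims on wire $j$ of matching $\mu$. Then $\sum_i\sigma_i(\mu,h)=2(Hx^\mu)_h$, so
$$F(\sigma)=\frac1{mL}\sum_{\mu}\frac{\|Hx^\mu\|_1}R .$$
Also, $\|x^\mu\|_2^2$ is the number of agreeing wires in matching $\mu$.

In the satisfiable case, Lemma 4 gives a random tuple with uniform marginals that always has $F\ge(\kappa-\theta)/\sqrt m$. In the unsatisfiable case, concavity of the square root gives
$$F^*\le\frac{\kappa\sqrt{1-\rho'}+\theta}{\sqrt m}\le\frac{\kappa-3\theta}{\sqrt m}.$$
Apply Lemma 3, with $\lambda_m:=\frac45-\frac2{15}\cdot\frac{\kappa-\theta}{\sqrt m}$ and $c:=4\theta/15$. The time bound holds because $m^2\le N/m$. ∎

**Theorem 3.** *Fix $\gamma\in(0,1)$, $C\ge1$, and a rational $\varepsilon_0\in(0,\frac12]$. Suppose that, for all small $\delta$, one of the following tasks can be solved in time $O\big(2^{\delta^{-C}}(sk)^{C\delta^{-2+\gamma}}\big)$:*

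1. *approximating the LDTC of a dataset of at most $s$ points to additive error $\delta$;*
2. *$((1+\delta)\varepsilon_0,\varepsilon_0)$-testing for support size $s$.*

*Then SH is false. This holds even if the algorithm only handles $k=O(\delta^{-2}\log s)$.*

*Proof.* Fix any $0<\zeta\le\min(\frac13,\frac1C)$. Given a 3SAT instance, apply Propositions 1 and 2 with $m:=\lfloor N^\zeta\rfloor$. Let $s:=n+1$, and choose a rational $\delta\in[\frac c{4\sqrt m},\frac c{3\sqrt m}]$. Then $k=O(\delta^{-2}\log s)$.

For $a=1$, the two cases of Proposition 2 are at least $3\delta$ apart. An algorithm for the first task distinguishes them.

For the second task, choose a dyadic rational $a$ with
$$\frac{(1+\delta)\varepsilon_0}{\lambda_m+3\delta}\le a\le\frac{\varepsilon_0}{\lambda_m}.$$
This interval lies in $(0,\frac34]$ and has length $\Omega(\delta)$. We can sample from $\mathcal D_a$. Its LDTC is at most $\varepsilon_0$ in the satisfiable case, and at least $(1+\delta)\varepsilon_0$ otherwise.

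For either task, the logarithm of the total running time is
$$O\Big(m^{C/2}+\frac Nm\cdot m^{1-\gamma/2}\Big)=O\big(N^{1-\zeta\gamma/2}\big).$$
Since $N=\widetilde O(N_0)$, this contradicts SH. ∎

### 3.4 A matching algorithm

The cost of a cluster need not be convex. We approximate it by a minimum of $n^{O(1/\delta^2)}$ convex functions.

Embed $\Delta^k$ in $L^2([k]\times[0,1])$ by $\phi(v)(i,t):=\mathbf 1[t\le v_i]$. Writing $\|\cdot\|$ for the Hilbert norm, we have
$$\|\phi(v)\|=1,\qquad\langle\phi(u),\phi(v)\rangle=\sum_i\min(u_i,v_i),\qquad\|\phi(u)-\phi(v)\|^2=\|u-v\|_1 .$$
Fix $\delta\in(0,1]$ and $r:=\lceil4/\delta^2\rceil$. Let $\phi_j:=\phi(v_j)$ and $\bar\phi(p):=\sum_jp_j\phi_j$. For $S\in[n]^r$, let $c_S:=\frac1r\sum_{i=1}^r\phi_{S_i}$ and
$$g_S(p):=(1+\delta)\|\phi(u(p))-c_S\|^2+\sum_jp_j\|\phi_j-c_S\|^2+\frac1\delta\|\bar\phi(p)-c_S\|^2 .$$

**Lemma 6.** *Each $g_S$ is convex on $\Delta^n$, and $\mathrm{cost}(p)\le\min_Sg_S(p)\le(1+\delta)\,\mathrm{cost}(p)$.*

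*Proof.* The quantity $\|\phi(u)-c_S\|^2$ differs from $\frac1r\sum_i\|u-v_{S_i}\|_1$ by a constant, so it is convex in $u$. The second term of $g_S$ is linear in $p$, and the third is a convex quadratic.

Expanding around $c_S$, with $u=u(p)$, gives
$$\mathrm{cost}(p)=\|\phi(u)-c_S\|^2+\sum_jp_j\|\phi_j-c_S\|^2-2\langle\phi(u)-c_S,\ \bar\phi(p)-c_S\rangle .$$
Young's inequality bounds this by $g_S(p)$.

Finally, write $\mathrm{cost}(p)=A+V$, where $A:=\|\phi(u)-\bar\phi(p)\|^2$ and $V:=\sum_jp_j\|\phi_j-\bar\phi(p)\|^2$. Draw the entries of $S$ independently from $p$. Then $c_S$ has mean $\bar\phi(p)$ and variance $V/r$, so
$$\mathbb E\,g_S(p)=(1+\delta)A+V+\frac{2+\delta+1/\delta}rV\le(1+\delta)(A+V).\qquad∎$$

**Theorem 4.** *Given a distribution $\mathcal D$ on $n\ge2$ points and $\delta,\tau\in(0,1)$, we can compute, in time $n^{O(1/\delta^2)}\mathrm{poly}(k,\log\frac1\tau)$, a number $\beta$ with*
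$$\underline{\mathsf{dCE}}(\mathcal D)\le\beta\le(1+\delta)\,\underline{\mathsf{dCE}}(\mathcal D)+\tau .$$

*Proof.* For $x\in\mathbb R^n_{\ge0}$, let $G_S(x):=\|x\|_1\,g_S(x/\|x\|_1)$, with $G_S(0):=0$. This is the perspective of a convex function, so it is convex. With $w$ the weights of $\mathcal D$, consider
$$\min\Big\{\sum_SG_S(x_S)\ :\ x_S\ge0,\ \sum_Sx_S=w\Big\}.\tag{2}$$
A feasible point defines a random cluster, equal to $x_S/\|x_S\|_1$ with probability $\|x_S\|_1$. By Lemmas 1 and 6, its objective value is at least $\underline{\mathsf{dCE}}(\mathcal D)$.

Conversely, let $P$ be a random cluster with $\mathbb EP=w$, and let $S(P)$ minimize $g_S(P)$. Put $x_S:=\mathbb E[P\,\mathbf 1_{S(P)=S}]$. Jensen's inequality and Lemma 6 bound the objective by $(1+\delta)\mathbb E\,\mathrm{cost}(P)$.

Program (2) has $n^{r+1}$ variables, and its feasible set is a product of scaled simplices. Each $g_S$ is bounded by $O(1/\delta)$ and is $O(1/\delta)$-Lipschitz in $\ell_1$, so each $G_S$ is $O(1/\delta)$-Lipschitz. Values and subgradients are computable from the inner product formula above. The ellipsoid method therefore solves (2) to error $\tau$ in the stated time. ∎

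**Corollary 1.** *Let $\alpha:=\varepsilon_1-\varepsilon_2>0$. There is an $(\varepsilon_1,\varepsilon_2)$-tester for support size $s\ge2$ using $O(s/\alpha^2)$ samples and time $s^{O(\varepsilon_1^2/\alpha^2)}\mathrm{poly}(k,1/\alpha)$.*

*Proof.* With probability at least $2/3$, the empirical distribution of $O(s/\alpha^2)$ samples is within total variation distance $\alpha/24$ of $\mathcal D$. By Lemma 2, the two LDTC values then differ by at most $\alpha/4$. Merge identical samples and apply Theorem 4 with $\delta=\alpha/(8\varepsilon_1)$ and $\tau=\alpha/8$. The output is at most $\varepsilon_2+\alpha/2$ when we must accept, and at least $\varepsilon_2+3\alpha/4$ when we must reject. ∎

## 4 Three classes

In this section we prove Theorem 2. Sections 4.1 and 4.2 reduce linear programming to a coupling problem for three lists of integers. Section 4.3 embeds that problem in a dataset, and Section 4.4 combines the steps. Indices of lists and classes are taken modulo $3$.

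**Definition 3 (Approximate feasibility).** The input is an integer matrix $A$ with $d$ columns, an integer vector $b$, and $\gamma\in(0,1]$. The task is to distinguish two cases:

- some $x\in[0,1]^d$ satisfies $Ax\le b$;
- every $x\in[0,1]^d$ violates some row by at least $\gamma$.

Let $N$ be the total number of rows, columns, and nonzeros. The instance is *polynomially bounded* if its entries and $1/\gamma$ have magnitude $N^{O(1)}$.

Rescaling and binary search extend this to approximating the value of linear programs with polynomially bounded solutions, as in [DKZ22].

### 4.1 Linear programming is zero-sum packing

A *simple packing program* maximizes the sum of nonnegative variables. Each constraint bounds the sum of a set of variables by a nonnegative integer, its *capacity*. Each variable lies in at most three constraints, at least one of which has capacity $1$.

**Lemma 7.** *A polynomially bounded instance can be converted in time $\widetilde O(N)$ into an integer $M=O(N\log N)$ and a simple packing program of size and total capacity $O(M)$. Its value is $M$ in the feasible case, and at most $M-N^{-O(1)}$ in the other case.*

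*Proof.* Let all entries have magnitude below $2^L$, where $1\le L=O(\log N)$. Add a variable $x_0\in[0,1]$ with the constraint $x_0\ge1$, and write the system as $Ax-bx_0\le0$. Introduce $x_{j,s}\in[0,1]$ for $0\le s\le L$, with $x_{j,0}:=x_j$. Impose $x_{j,s}+x_{j,s}=x_{j,s-1}$, written as two inequalities. Divide each original row by $2^L$ and expand its coefficients in binary, so that it becomes a signed sum of the $x_{j,s}$.

Call $x$ and $1-x$ *literals*, and substitute $-x=(1-x)-1$. Every constraint now bounds a sum of literals by an integer between zero and the number of its terms. Let $M=O(NL)$ be the number of occurrences of literals.

If these constraints are violated by at most $\tau$, induction gives $|x_{j,s}-2^{-s}x_j|\le\tau$. The original rows are then violated by at most $2^L(M+2)\tau$.

For each occurrence $o$, create two variables $z_o,\bar z_o\ge0$. Let $o'$ be the cyclically next occurrence of the same variable, and impose
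$$z_o+\bar z_o\le1,\qquad z_o+\bar z_{o'}\le1.$$
In the literal constraints, replace occurrence $o$ by $z_o$ if it is $x$, and by $\bar z_o$ if it is $1-x$. This is a simple packing program of value at most $M$. A feasible $x$ gives value $M$.

Conversely, take a solution of value $M-\tau$. The slacks $s_o:=1-z_o-\bar z_o$ are nonnegative and sum to $\tau$, and $z_o\le z_{o'}+s_{o'}$. Hence all copies $z_o$ of one variable are within $\tau$ of each other. Give each variable the value of its first copy. Every literal exceeds its replacement by at most $2\tau$, so the literal constraints are violated by at most $2M\tau$. In the infeasible case, this forces $\gamma\le2^{L+1}M(M+2)\tau$. ∎

Let $X=(X_1,X_2,X_3)$ be three lists of integers, whose entries we call *items*. A *triple* takes one item from each list. A *packing* puts nonnegative weights on zero-sum triples so that the total weight on each item, its *load*, is at most $1$. Let $\nu(X)$ be the maximum total weight of a packing.

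**Lemma 8.** *Consider a simple packing program of size and total capacity $O(M)$, with value $\mathrm{val}$ and $I$ variable–constraint incidences. In time $\widetilde O(M)$, we can build three lists of a common length $q=O(M)$, with $q\ge I+M$ and entries of magnitude $O(M^9)$, such that $\nu(X)=I+\mathrm{val}$.*

*Proof.* We first let items be integer combinations of independent formal symbols.

- Each variable $e$ has three *ports*, with values $\alpha_e$, $\beta_e$, and $-\alpha_e-\beta_e$, in lists $1$, $2$, and $3$.
- Each constraint $c$ of capacity $b_c$ has $b_c$ items of value $\psi_c$ in list $1$.
- Each incidence $(e,c)$ is assigned its own port of $e$, say of value $\pi$ in list $i$. Choose $j\notin\{1,i\}$ and put a *link* $\omega_{ec}$ in list $j$. Put an *inner cap* $-\pi-\omega_{ec}$ in the list other than $i,j$. Put an *outer cap* $-\psi_c-\omega_{ec}$ in the list other than $1,j$.

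Pad the lists to length $q$ with copies of one further symbol.

A zero-sum triple involving $\omega_{ec}$ must contain the link and exactly one of its caps. Its third item is then the assigned port or a copy of $\psi_c$. We call these *inner* and *outer* triples. A zero-sum triple with no link or cap must consist of the three ports of one variable.

Given a solution $z$, we have $z_e\le1$. Put weight $z_e$ on the ports of $e$. For each incidence $(e,c)$, put weight $1-z_e$ on its inner triple, and spread weight $z_e$ evenly over its outer triples. This shows $\nu\ge I+\mathrm{val}$.

Conversely, take a packing with port weights $z_e$, inner weights $f_{ec}$, and total outer weights $h_{ec}$. Then
$$f_{ec}\le1-z_e,\qquad f_{ec}+h_{ec}\le1,\qquad\sum_eh_{ec}\le b_c.$$
Thus $z'_e:=\min(z_e,\min_ch_{ec})$ is feasible for the program. If $e$ has $d_e$ incidences, then
$$z_e+\sum_c(f_{ec}+h_{ec})\le z_e+d_e-\sum_c(z_e-h_{ec})_+\le z'_e+d_e.$$
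Summing over $e$ gives $\nu\le I+\mathrm{val}$.

It remains to replace the $G=O(M)$ symbols by integers. Take a prime $p>\max(G,9)$ with $p=O(M)$, and send symbol number $g$ to
$$\sum_{s=0}^8(g^s\bmod p)\,(9p)^s .$$
The sum of a triple has coefficients $c_g$ with $\sum_g|c_g|\le9$. Suppose its image is zero. The nine numbers $\sum_gc_g(g^s\bmod p)$ have magnitude below $9p$. They all vanish, since the first nonzero one would be divisible by $9p$. At most nine $c_g$ are nonzero, so the Vandermonde determinant over $\mathbb F_p$ forces every $c_g\equiv0\pmod p$. Hence every $c_g=0$, and no new zero-sum triple is created. ∎

### 4.2 From packings to couplings

For three lists $Y=(Y_1,Y_2,Y_3)$, let $\mathrm{mix}(Y)$ be the minimum of $\Pr[a_1+a_2+a_3\ne0]$ over all couplings in which $a_i$ is a uniform entry of $Y_i$.

**Lemma 9.** *Let $X$ consist of three lists of $q$ integers in $[-W,W]$, where $W\ge1$ is an integer, and let $K\in[q]$. In nearly-linear time, we can build three lists $Y$ of $m=3q-K$ integers in $[-9W,9W]$ whose entries have total sum zero. If $\nu(X)\ge K$, then $\mathrm{mix}(Y)=0$. In all cases, $\mathrm{mix}(Y)\ge(K-\nu(X))/m$.*

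*Proof.* Let $(\mu_1,\mu_2,\mu_3):=(4W,4W,-8W)$. The list $Y_i$ contains:

- a *plain* entry $a$ for each $a\in X_i$;
- a *mirror* entry $\mu_i-a$ for each $a\in X_{i-1}$;
- $q-K$ *blanks* of value $-\mu_{i-1}$.

The total sum is zero because $\sum_i\mu_i=0$.

If $\nu(X)\ge K$, take a packing of weight exactly $K$. Use it on the plain entries, and again on their mirrors. For an item $a\in X_i$ with load $l$, put weight $1-l$ on the triples formed by its plain entry, its mirror in $Y_{i+1}$, and a blank of $Y_{i+2}$, spread evenly over the blanks. These weights total $q-K$ for each $i$. Every entry now has load $1$, and every triple used has sum zero. Dividing by $m$ gives the coupling.

Conversely, multiply an optimal coupling by $m$, and consider the triples containing a plain entry of $Y_1$. Their weight is $q$. In units of $4W$, the offsets of plain entries, mirrors, and blanks are $0,1,-1$ in $Y_2$ and $0,-2,-1$ in $Y_3$. The offsets in a zero-sum triple must cancel, since the remaining terms total at most $3W$ in magnitude. Such a triple is therefore entirely plain, or uses a blank of $Y_3$. Hence
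$$q\le\nu(X)+(q-K)+m\cdot\mathrm{mix}(Y).\qquad∎$$

### 4.3 From couplings to calibration

Let $Y$ consist of three lists of $m$ integers in $[-W,W]$, with $W\ge1$. Assume that their means $\bar a_i$ sum to zero. Given $\gamma\in(0,1]$, set
$$\eta:=\frac\gamma{200W^2},\qquad\xi:=2\eta W=\frac{\gamma}{100W}.$$
For each entry $a$ of $Y_i$, let $t:=\frac13+\eta(a-\bar a_i)$, so that $|t-\frac13|\le\xi$. Create one point with label $i$ and prediction
$$v=t\,e_i+(1-t)\,e_{i+1}.$$
Call this dataset of $3m$ points $\mathcal D_Y$.

**Lemma 10.** *If $\mathrm{mix}(Y)=0$, then $\underline{\mathsf{dCE}}(\mathcal D_Y)\le\frac23+\frac{\eta\gamma}{12}$. If $\mathrm{mix}(Y)\ge\gamma$, then $\underline{\mathsf{dCE}}(\mathcal D_Y)\ge\frac23+\frac{\eta\gamma}6$.*

*Proof.* For a point with label $i$ and any $u\in\Delta^3$,
$$\|u-v\|_1\ge|u_i-t|+(1-t)+(u_{i+2}-u_{i+1}),$$
with equality if all coordinates of $u$ are at most $\frac12$. In a cluster with center $u$, label $i$ has weight $u_i$. The last term therefore cancels:
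$$\sum_iu_i(u_{i+2}-u_{i+1})=0 .$$
The mean of $1-t$ over the dataset is $\frac23$. Thus every random cluster $P$ in Lemma 1 satisfies
$$\mathbb E\,\mathrm{cost}(P)\ge\frac23+\Phi,\qquad\Phi:=\mathbb E\sum_jP_j\big|u(P)_{y_j}-(v_j)_{y_j}\big|.\tag{3}$$
Equality holds if all centers have coordinates at most $\frac12$.

*Case 1: $\mathrm{mix}(Y)=0$.* Draw a triple from a zero-sum coupling. Its values $t_1,t_2,t_3$ sum to $1$. The cluster giving weight $t_i$ to its $i$th point has center $(t_1,t_2,t_3)$, and contributes nothing to $\Phi$.

Use this random cluster with probability $1-3\xi$. Each point receives mass at most $(1-3\xi)(\frac13+\xi)/m\le\frac1{3m}$. Each label receives mass exactly $(1-3\xi)/3$. The remaining mass $3\xi$ thus forms a cluster with center $(\frac13,\frac13,\frac13)$. Equality holds in (3), and $\Phi\le3\xi^2=0.06\,\eta\gamma$.

*Case 2: $\mathrm{mix}(Y)\ge\gamma$.* Fix any feasible $P$ and write $u=u(P)$. Let $q_i$ be $P$ conditioned on label $i$, viewed as a distribution on $Y_i$ and chosen arbitrarily if $u_i=0$. Given $P$, draw entries $a_i\sim q_i$ independently, with associated values $t_i$. Then
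$$\Phi=\mathbb E\sum_iu_i|u_i-t_i|.$$

The sum inside this expectation is at least $\eta/4$ whenever $a_1+a_2+a_3\ne0$. Indeed, if every $u_i\ge\frac14$, it is at least $\frac14|\sum_i(u_i-t_i)|=\frac\eta4|\sum_ia_i|$. Otherwise some $u_i>\frac38$, and that term alone is at least $\frac38(\frac1{24}-\xi)\ge\frac\eta4$. Hence
$$\Pr[a_1+a_2+a_3\ne0]\le4\Phi/\eta.$$

We must still correct the marginals. The law of $a_i$ is $\mathbb E[q_i]$, while the uniform law on $Y_i$ is $\mathbb E[3u_iq_i]$. The three total variation distances sum to at most
$$\frac32\,\mathbb E\sum_i\Big|u_i-\frac13\Big|=3\,\mathbb E\sum_i\Big(u_i-\frac13\Big)_+\le9\,\mathbb E\sum_iu_i\Big|u_i-\frac13\Big|\le9(\Phi+\xi).$$
We can make each $a_i$ uniform by changing it with probability equal to its total variation distance. Therefore
$$\gamma\le\frac{4\Phi}\eta+9\Phi+9\xi\le\frac{5\Phi}\eta+0.09\,\gamma .$$
This gives $\Phi\ge\eta\gamma/6$, and (3) completes the proof. ∎

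### 4.4 Hardness of high-accuracy computation

**Theorem 5.** *Let $a\ge1$. Suppose that for every constant $C$, the LDTC of a three-class dataset of $n$ points with $O(\log n)$-bit rational predictions can be computed to additive error $n^{-C}$ in time $\widetilde O(n^a)$. Then:*

1. *polynomially bounded approximate feasibility can be solved in time $\widetilde O(N^a)$;*
2. *given three lists of $N$ integers of magnitude $N^{O(1)}$, the existence of a zero-sum triple can be decided in time $\widetilde O(N^a)$.*

*Both reductions are deterministic and make one call to the assumed algorithm.*

*Proof.* For the first claim, apply Lemmas 7 and 8, padding further if needed so that $q\ge N$, and put $K:=I+M$. Then $\nu(X)=K$ in the feasible case, and $\nu(X)\le K-N^{-O(1)}$ otherwise. For the second claim, let $X$ be the input and put $K:=1$. Then $\nu(X)\ge1$ if there is a zero-sum triple, and $\nu(X)=0$ otherwise.

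In both cases, Lemma 9 gives lists of $O(N\log N)$ polynomially bounded integers. Their $\mathrm{mix}$ is either zero or at least a known $\gamma=N^{-O(1)}$. Lemma 10 gives a dataset with $N\le n=O(N\log N)$ points and $O(\log n)$-bit predictions. Its LDTC lies on one side or the other of a known gap of width $N^{-O(1)}$. One call with a sufficiently large constant $C$ decides which. ∎

The quadratic 3SUM hypothesis has been refuted [AVW26], so we do not deduce a quadratic lower bound. The second claim says that a nearly-linear LDTC solver would give a nearly-linear algorithm for 3SUM.
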